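# Every density based distance is a shortest path limit in random $k$-nearest neighbor graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take $n$ random points from a density $p$ on $\mathbb R^d$, $d\ge2$, build their $k$-nearest neighbor graph, and weight each edge by a function of its length. We ask which line elements $f(p)\,ds$ the shortest path distance can converge to. The known examples are increasing functions $f$ and negative powers. We prove that every positive continuous $f$ occurs, with explicit weights that do not depend on $p$. In $\varepsilon$-graphs, exactly the non-increasing $f$ occur. For weights that grow with the length we prove a lower bound: a nonconstant decreasing $f$ cannot approach a positive limit faster than $p^{-2/(d-1)}$. This exponent is sharp.

## 1. Introduction

Density based distances measure a curve by integrating a function $f$ of the data density along it. We call $f$ the *profile*. In this paper we determine which profiles can be produced by shortest paths when the weight of an edge depends on nothing but its length.

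Consider a neighborhood graph on an i.i.d. sample $X_1,\dots,X_n$ with edge weights $h_n(\|X_i-X_j\|)$. The function $h_n$ may depend on the sample size and the graph parameter, but not on the density or the data. Alamgir and von Luxburg (2012) asked how to choose weights for a given limit, and what the limit is for given weights. Their work leads to two questions:

1. **Range of limits:** For which profiles do such weights exist?
2. **Monotone weights:** What is lost if a longer edge may never be cheaper than a shorter one?

Two families of profiles are known. Euclidean weights give constant $f$ (Tenenbaum et al., 2000), and Alamgir and von Luxburg (2012) extend this to increasing Lipschitz profiles in kNN graphs. Power weights $t^\beta$ with $\beta>1$ give multiples of $p^{(1-\beta)/d}$ (Howard and Newman, 1997; Hwang et al., 2016), and this remains true in kNN graphs (Groisman et al., 2022; Little et al., 2022). To our knowledge, other profiles have been reached only by putting the values $f(p(x))$, or estimates of them, into the weights (Sajama and Orlitsky, 2005; Taupin, 2026). We know of no earlier result that excludes a profile.

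One might expect the range to be small. A kNN edge of a given length indicates only that the local density is below some value, and short edges occur at every density. Nevertheless, Section 3 shows that **every** positive continuous profile is a limit in kNN graphs.

Section 4 shows that this fails under either of two natural restrictions. (1) In $\varepsilon$-graphs, a profile is a limit if and only if it is non-increasing. (2) With monotone weights, even kNN graphs miss profiles as simple as $1+e^{-p}$ and $\max\{1,1/p\}$. Section 5 discusses what this means for the choice of graphs and weights.

## 2. Basic definitions

Let $d\ge2$. A *density* is a probability density $p$ that is positive and locally Lipschitz on an open set $\mathcal X\subseteq\mathbb R^d$ and zero elsewhere. The set $\mathcal X$ need not be connected. We write $B(x,\rho)$ for Euclidean balls and $\eta_d$ for the volume of the unit ball.

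A *profile* is a continuous function $f:(0,\infty)\to(0,\infty)$. Its distance is
$$D_f(x,y)=\inf_\gamma\int_\gamma f(p)\,ds,$$
where $\gamma$ ranges over polygonal paths from $x$ to $y$ in $\mathcal X$. A pair $x\ne y$ is *interior* if the set
$$B_f=\{z\in\mathcal X: D_f(x,z)\le D_f(x,y)\}$$
is compact. Some condition of this kind is needed, because kNN graphs have shortcuts along the boundary (Arias-Castro et al., 2021).

The kNN graph joins two sample points if either is one of the $k$ nearest neighbors of the other. The $\varepsilon$-graph joins them if their distance is at most $\varepsilon$. We fix arbitrary sequences with
$$k/\log n\to\infty,\qquad k/n\to0,\qquad n\varepsilon^d/\log n\to\infty,\qquad \varepsilon\to0,$$
and put $r=(k/(n\eta_d))^{1/d}$.

Given a measurable $h_n:(0,\infty)\to[0,\infty)$, an edge of length $t$ has weight $h_n(t)$. For $x,y\in\mathcal X$, let $D_{sp}(x,y)$ be the least weight of a path between the sample points nearest to $x$ and $y$. Normalizing factors are included in $h_n$. The weights $(h_n)$ **attain** $f$ if
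$$D_{sp}(x,y)\to D_f(x,y)\quad\text{in probability}$$
for every density and every interior pair.

We write "w.h.p." for "with probability tending to one". Constants may depend on $d$, $f$, $p$ and the compact set under consideration.

We use the standard Poisson coupling, obtained by stopping an infinite sample at a Poisson time. If $\delta\sqrt n\to\infty$, then w.h.p. the sample contains a Poisson process of intensity $e^{-\delta}np$ and is contained in one of intensity $e^{\delta}np$. On a set where $p$ is bounded below or above, thinning or adding points makes these processes homogeneous.

## 3. Shortest paths with arbitrary weights

In this section we answer the first question for kNN graphs.

**Theorem 1 (All profiles occur in kNN graphs).** *Every profile $f$ is attained in the kNN graph by the positive step functions $h_n$ of Definition 2.*

The number of steps of $h_n$ can be made to grow arbitrarily slowly. The same $h_n$ works for all densities.

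The idea is to make almost all edges expensive, except for two kinds whose lengths lie in very thin intervals. For each value $a$ in a fine grid there are *highways* that cost $f(a)$ per unit length. Their length is the kNN radius at density $a$, so they are absent where $p$ is noticeably above $a$.

We also have to disable these highways where $p$ is below $a$. To this end we make them rare, so that a path must search for the next one. It searches along short *connectors*. The connectors that are cheap enough for this search percolate only when $p$ is at least about $a$. The kNN rule thus tests the density from above, and percolation tests it from below.

Two ideas come from percolation theory. Steps in a thin annulus percolate as soon as the mean degree is slightly above one (Balister et al., 2004; Franceschetti et al., 2005). Hierarchies of rare fast routes were used by Häggström and Meester (1995) to realize arbitrary norms in stationary first-passage percolation, where the whole random environment can be designed. We prove all the estimates we need.

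Put
$$\omega=\min\Big\{\log k,\ \frac{k}{\log n},\ \frac{\log k}{r\log n}\Big\},\qquad m=\lfloor\log\log\omega\rfloor,\qquad M=m^{10m^2+5}.$$
Then $\omega\to\infty$. Indeed, the third term is at least $1/(2r)$ if $k\ge\sqrt n$, and otherwise $r=O(n^{-1/(2d)})$. Moreover,
$$\omega\le 1/r,\qquad M^C=o(\omega)\ \text{ for every fixed }C. \tag{1}$$
Any smaller $m\to\infty$ works equally well. From now on $n$ is large. For integers $i$ define
$$a_i=e^{i/m},\qquad t_i=a_i^{-1/d},\qquad A_i=m^{5(i-m^2-1)}\log k,\qquad w_i=\frac1{m^2A_{i+5}}.$$
For $|i|\le m^2$ we have
$$A_{i+1}=m^5A_i,\qquad \frac{\log k}{M}\le A_i\le\frac{\log k}{m^5}. \tag{2}$$
By (1), these $A_i$ exceed every fixed power of $M$.

Let $\nu$ be the measure on $(0,\infty)$ with $\nu((0,t])=kt^d$. At constant density $a$, the expected number of sample points whose distance from a given location lies in $rI$ is $a\,\nu(I)$.

**Definition 2 (The weights).** Let $\ell=(\log k)^{-2}$, and let $i$ range over $|i|\le m^2$.

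- The *connector intervals* $I_{-m^2},\dots,I_{m^2}$ are consecutive half-open intervals starting at $\ell$, chosen so that $\nu(I_i\cup\dots\cup I_{m^2})=1/a_i$.
- The *highway interval* $J_i$ has right endpoint $t_i$ and $\nu(J_i)=e^{-A_i}$.

Set $h_n(t)=rH(t/r)$, where
$$H=\begin{cases}w_i&\text{on }I_i,\\ \min\{f(a_i)t_i,\,M\}&\text{on }J_i,\\ M&\text{elsewhere.}\end{cases}$$

The intervals have total length $k^{-1+o(1)}$ or less. Since $\ell\ll e^{-m}\le t_i$ and $t_i-t_{i+1}\ge k^{-o(1)}$, they are disjoint, and all $I_i$ lie in $[\ell,2\ell]$. Note that $H\le M$ everywhere.

The proof of Theorem 1 needs three general lemmas and two propositions about $H$. The first lemma is a version of the radius and sampling estimates of Alamgir and von Luxburg (2012).

**Lemma 3 (Edges of the kNN graph).** *Let $\mathcal K\subset\mathcal X$ be compact, and let $\delta\to0$ satisfy $\delta^2k/\log n\to\infty$ and $r/\delta\to0$. There is $\varsigma=O((\log n/n)^{1/d})=o(r)$ such that w.h.p.:*

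1. *A vertex $u\in\mathcal K$ is adjacent to all other vertices within distance $e^{-\delta}rp(u)^{-1/d}$, and to none at distance $e^{\delta}rp(u)^{-1/d}$ or more.*
2. *Every point of $\mathcal K$ is within $\varsigma$ of a vertex.*

*Proof.* Condition on two vertices $u\in\mathcal K$ and $v$, and let $\rho_\pm=e^{\pm\delta}rp(u)^{-1/d}$. Consider a ball of radius $\rho_\pm$ centered within $\rho_+$ of $u$. The number of other sample points in it is binomial with mean $ke^{\pm d\delta}(1+O(r))$. By Chernoff's bound, except with probability $e^{-c\delta^2k}$, this number is below $k$ for $\rho_-$ and at least $k$ for $\rho_+$.

If $\|u-v\|\le\rho_-$, apply this to $B(u,\rho_-)$. If $\|u-v\|\ge\rho_+$, apply it to $B(u,\rho_+)$ and to the ball of radius $\rho_+$ centered on $[u,v]$ at distance $\rho_+$ from $u$. The latter lies in $B(v,\|u-v\|)$, so neither vertex selects the other. A union bound over pairs gives Part 1.

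For Part 2, cover $\mathcal K$ by $O(n)$ balls of radius $C(\log n/n)^{1/d}$. For large $C$, each is empty with probability at most $n^{-2}$. ∎

We often *walk along a segment*. If a segment in $\mathcal K$ has length $b$ and $t>2\varsigma$, mark points on it at spacing at most $t-2\varsigma$ and take their nearest vertices. This joins the vertices nearest to the endpoints by
$$\text{at most }\ \frac{b}{t-2\varsigma}+1\ \text{ steps of length at most }t. \tag{3}$$
For $t\le cr$ with a small constant $c$, these steps are edges, by Lemma 3 on a slightly larger compact set.

The next lemma uses the exponential first moment method from branching random walks (Kingman, 1975).

**Lemma 4 (No cheap paths).** *Suppose that $p\le b$ on a measurable set $U$, and that $\theta,s,R>0$ satisfy*
$$\Phi:=nb\int_{\|z\|\le R}\exp\big(s[\theta z_1-h_n(\|z\|)]\big)\,dz\le1-\frac1n .$$
*Then with probability at least $1-C_d/n$, every path with vertices in $U$, edge lengths at most $R$ and endpoints $u,v$ has weight at least*
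$$(1-1/n)\,\theta\|u-v\|-(d+2)\frac{\log n}{s}.$$

*Proof.* It suffices to treat paths without repeated vertices. Fix a unit vector $\mathbf e$ and sum
$$\exp\big(s[\theta\langle v-u,\mathbf e\rangle-\text{weight}]\big)$$
over all sequences of distinct sample points in $U$ with steps of length at most $R$. Integrating out the points from last to first bounds the expectation by $n\sum_{l\ge0}\Phi^l\le n^2$. So with probability at least $1-n^{-d}$, no term exceeds $n^{d+2}$. Take a union bound over a $1/n$-net of $O(n^{d-1})$ unit vectors. ∎

**Lemma 5 (From local to global lower bounds).** *Let $x,y$ be an interior pair, let $\rho>0$ be sufficiently small and let $0\le\xi<1$. Assume that:*

- *there are vertices within $\rho$ of $x$ and of $y$;*
- *all edges at vertices within $\rho$ of $B_f$ have length at most $\rho$;*
- *every path that starts at some $u\in B_f$, stays in $B(u,2\rho)$ and ends at some $v$ with $\|u-v\|\ge\rho$ has weight at least $(1-\xi)D_f(u,v)$.*

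*Then $D_{sp}(x,y)\ge(1-\xi)D_f(x,y)-O(\rho)$.*

*Proof.* Let $u_0$ be the first vertex of a shortest path. As long as $u_i\in B_f$, let $u_{i+1}$ be the first later vertex at distance at least $\rho$ from $u_i$, if there is one. The procedure stops at a vertex $u_l$ that is outside $B_f$ or within $2\rho$ of $y$. In both cases $D_f(u_0,u_l)\ge D_f(x,y)-O(\rho)$. Apply the third assumption to each piece and use the triangle inequality. ∎

Now fix a compact $\mathcal K\subset\mathcal X$. The *level* of $z\in\mathcal K$ is the integer $j$ nearest to $m\log p(z)$. Only $O(m)$ levels occur, and for these $a_j$, $t_j$ and $f(a_j)$ are bounded away from $0$ and $\infty$. All estimates below are uniform over these levels. Put
$$U_j=\{z\in\mathcal K: a_{j-1}\le p(z)\le a_{j+1}\}.$$
Since $\log p$ is Lipschitz on $\mathcal K$, every point of $\mathcal K$ within $o(1/m)$ of a point of level $j$ lies in $U_j$. Lemma 3 with $\delta=1/(md)$ shows that w.h.p., at every vertex in $U_j$,
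$$\text{all pairs of length}\le rt_{j+2}\text{ are edges, and no pair of length}\ge rt_{j-2}\text{ is.} \tag{4}$$

We first show that highways of the wrong levels do not help.

**Proposition 6 (Local lower bound).** *Let $\theta_j=\min\{f(a_i): j-2\le i\le j+6\}$. W.h.p., for every level $j$, every path in $U_j$ with endpoints $u,v$ has weight at least $(1-1/n)\theta_j\|u-v\|-o(m^{-2})$.*

*Proof.* Let $\sigma=m^4A_{j+6}$. We apply Lemma 4 with $b=a_{j+1}$, $\theta=\theta_j$, $s=\sigma/r$ and $R=rt_{j-2}$. By (4), this covers all edges in $U_j$. Using $z_1\le\|z\|$, we get
$$\Phi\le a_{j+1}\int_0^{t_{j-2}}\exp\big(\sigma[\theta_jt-H(t)]\big)\,\nu(dt). \tag{5}$$
The highway intervals with $i<j-2$ lie outside the range of integration. The remaining lengths contribute as follows.

- *Connectors with $i\ge j+2$.* Their mass is $1/a_{j+2}$, and $\sigma\ell\le1/\log k$. They contribute at most $e^{-1/m}e^{2\sigma\theta_j\ell}=e^{-1/m}+O(1/\log k)$.
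- *Connectors with $i\le j+1$.* Their mass is at most $e^m$, and $\sigma w_i\ge\sigma w_{j+1}=m^2$. They contribute $O(e^{m-m^2})$.
- *Highways with $j-2\le i\le j+6$.* Here $H(t)\ge\theta_jt$, so they contribute $O(e^{-A_{j-2}})$.
- *Highways with $i\ge j+7$.* Each has mass at most $e^{-A_{j+7}}$, while $\sigma\theta_jt=O(A_{j+7}/m)$. They contribute $O(m^2e^{-A_{j+7}/2})$.
- *All other lengths.* Their mass is $O(k)$, and by (2) the integrand is at most $e^{-\sigma M/2}\le k^{-m^4/2}$.

Altogether $\Phi\le e^{-1/m}+o(1/m)\le1-1/(2m)$. By (1) and (2), the additive error in Lemma 4 is
$$(d+2)\frac{r\log n}{\sigma}=O(M/\omega)=o(m^{-2}).$$
A union bound over the levels completes the proof. ∎

Next we show that the highways of one correct level can be chained at almost no extra cost. Put $K=mM$. In the following proposition, lengths are measured in units of $r$.

**Proposition 7 (Chaining highways).** *Let $j$ be a level, $\mathbf e$ a unit vector, and $\Pi$ a Poisson process on $\mathbb R^d$ of intensity $\lambda=a_{j-2}nr^d$. With probability at least $1-k^{-1/3}$ there is a sequence of points of $\Pi$ with the following properties.*

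1. *It starts within $O(1)$ of $0$, ends within $O(1)$ of $Kt_{j+2}\mathbf e$, and stays within $O(K)$ of $0$.*
2. *Exactly $K$ of its steps have lengths in $J_{j+2}$. The others are connectors, of total $H$-weight $O(K/m)$.*

*Proof.* Write $A=A_{j+2}$ and define two sets of steps,
$$S_c=\{z:\|z\|\in I_{j-3}\cup\dots\cup I_{m^2}\},\qquad S_h=\Big\{z:\|z\|\in J_{j+2},\ \Big\|\frac z{\|z\|}-\mathbf e\Big\|\le\frac1K\Big\}.$$
Then
$$\lambda\operatorname{vol}(S_c)=e^{1/m},\qquad \lambda\operatorname{vol}(S_h)\ge cK^{1-d}e^{-A}\ge3e^{-2A}. \tag{6}$$

*Translates hardly overlap.* Let $\Delta=k^{-3/4}$. We claim that for $S,S'\in\{S_c,S_h\}$ and $\|z-z'\|\ge\Delta$,
$$\lambda\operatorname{vol}\big((z+S)\cap(z'+S')\big)\le k^{-1/8+o(1)}. \tag{7}$$
Each of $S,S'$ lies in a spherical shell of volume $O(1/\lambda)$, with thickness at most $k^{-1+o(1)}$ and radius between $\ell$ and $O(1)$. For a unit vector $\zeta$,
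$$\|z+t\zeta-z'\|^2=\|z-z'\|^2+t^2+2t\langle\zeta,z-z'\rangle .$$
Hence, for fixed $t\ge\ell$, the condition $z+t\zeta\in z'+S'$ confines the component of $\zeta$ along $z-z'$ to an interval of length
$$k^{-1+o(1)}/(\ell\Delta)=k^{-1/4+o(1)}.$$
For $d\ge2$, a slab of width $b$ contains a fraction $O(\sqrt b)$ of the unit sphere. Integrating over $t$ gives (7).

*The exploration.* Put
$$N=\lceil k^{1/20}\rceil,\qquad g=\lceil4mA\rceil,\qquad N_i=\lceil Ne^{i/(2m)}\rceil\quad(0\le i\le g).$$
The initial generation consists of $N$ deterministic points in $B(0,\ell)$ at mutual distances at least $\Delta$.

Given a generation $Z$ and a step set $S$, let $F$ be the part of $\bigcup_{z\in Z}(z+S)$ that has not been inspected before. We inspect $\Pi$ on $F$ and keep a prescribed number of its points, chosen by a fixed rule, as the next generation. The step *fails* if there are too few points, or if a point of $\Pi\cap F$ is within $\Delta$ of another such point or of a member of an earlier generation. We stop at the first failure.

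A *round* has $g$ steps with $S_c$, which raise the generation size from $N_0=N$ through $N_1,\dots,N_g$. It ends with one step with $S_h$, which returns the size to $N$. We run $K$ rounds. Since $A=o(\log k)$, there are $k^{o(1)}$ steps, and all generations together have $k^{1/20+o(1)}$ members.

*Failure is unlikely.* Condition on a history without failure. It determines $F$, and $\Pi\cap F$ is conditionally a Poisson process of intensity $\lambda$. Each member is used as a center only once, and the centers are $\Delta$-separated. So (7) gives
$$\lambda\operatorname{vol}(F)\ \ge\ |Z|\,\lambda\operatorname{vol}(S)-k^{1/10-1/8+o(1)}\ \ge\ |Z|\,\lambda\operatorname{vol}(S)-1.$$
By (6), in a connector step this is at least $N_ie^{1/m}-1\ge(1+\frac1{3m})N_{i+1}$. In a highway step it is at least $3N_ge^{-2A}-1\ge2N$. In both cases, too few points are found with probability at most $e^{-cN/m^2}$.

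We also have $\lambda\operatorname{vol}(F)\le k^{1/20+o(1)}$. The expected number of pairs that violate the separation rule is therefore at most
$$k^{1/20+o(1)}\lambda\eta_d\Delta^d\le k^{-9/20+o(1)}.$$
Summing over the steps bounds the probability of any failure by $k^{-1/3}$.

*The path.* If nothing fails, trace a member of the last generation back to the initial one, and discard the deterministic starting point. Each of the $K$ highway steps differs from $t_{j+2}\mathbf e$ by $O(1/K)$. There are at most $Kg$ connectors. Their total length is at most $2\ell Kg=o(1)$, and their total weight is at most $Kgw_{j-3}=Kg/(m^2A)=O(K/m)$. ∎

**Proof of Theorem 1.** *Lower bound.* Let $\mathcal K$ be a compact neighborhood of $B_f$ in $\mathcal X$, and let $\rho=m^{-2}$. Edges at vertices in $\mathcal K$ have length $O(r)=o(\rho)$. If $u\in B_f$ has level $j$, then $B(u,2\rho)\subset U_j$. By uniform continuity, $f(p)=(1+o(1))\theta_j$ on this ball. Proposition 6 thus gives the last assumption of Lemma 5 with $\xi=o(1)$. Hence $D_{sp}(x,y)\ge D_f(x,y)-o(1)$ w.h.p.

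*Upper bound.* By the triangle inequality for $D_{sp}$, it suffices to prove that w.h.p.
$$D_{sp}(x,y)\le\int_{[x,y]}f(p)\,ds+o(1)$$
for each fixed segment $[x,y]\subset\mathcal X$. Let $\mathcal K$ be a compact neighborhood of the segment. Cut the segment into consecutive blocks, where a block starting at a point $z$ of level $j$ has length $Kt_{j+2}r$. By (3) and $H\le M$, any block can be crossed with weight $O(MKr)=o(1)$. This takes care of the last, incomplete block.

Since $Kr=o(1/m)$, the $O(Kr)$-neighborhood of a block lies in $U_j$. There we can thin the Poisson subsample of intensity $e^{-1/m}np$ to intensity $na_{j-2}$. Call the block *good* if this thinned process, translated by $-z$ and rescaled by $1/r$, contains a sequence as in Proposition 7.

By (4), all steps of that sequence are edges. By (3), joining its ends to the vertices nearest to the ends of the block costs $O(Mr)$. So a good block is crossed with weight at most
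$$r\big(Kf(a_{j+2})t_{j+2}+O(K/m)+O(M)\big)=\big(f(p(z))+o(1)\big)\,Kt_{j+2}r .$$
Over all blocks, the right-hand sides form a Riemann sum for the integral.

There are $O(1/(Kr))$ blocks, and each is bad with probability at most $k^{-1/3}$. By Markov's inequality, w.h.p. a fraction of at most $k^{-1/4}$ is bad. These blocks add $O(Mk^{-1/4})=o(1)$ to the weight. ∎

## 4. Shortest paths under restrictions

The construction uses that the kNN radius shrinks as the density grows, and that $h_n$ is not monotone. We now show that neither feature can be dropped.

### 4.1. $\varepsilon$-graphs

**Theorem 8 (Limits in $\varepsilon$-graphs).** *A profile is attainable in the $\varepsilon$-graph if and only if it is non-increasing.*

*Proof.* *Necessity.* Let $a<b$. Draw the sample from the uniform density $b$ on a ball $V$ of volume $1/b$. Let $x$ be its center and $y$ another point of $V$. Create a second sample by independently moving each point, with probability $1-a/b$, to a uniform position in a distant ball. Its density on $V$ is $a$.

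With probability at least $(a/b)^2$, the points nearest to $x$ and $y$ are not moved. Since $\varepsilon\to0$, every path between them in the second graph is then a path in the first. Both distances converge to constants, so $f(b)\le f(a)$.

*Sufficiency.* Choose an auxiliary $k$ with $k/\log n\to\infty$ so slowly that $e^mr\le\varepsilon$. This is possible because $e^m\le\log(k/\log n)$. Use Definition 2 for lengths up to $e^mr$, and give weight $n$ to all longer edges. The upper bound of Theorem 1 carries over, since all edges it uses are present.

For the lower bound we can delete the edges of weight $n$. The integral in (5) then extends to $e^m$ and includes the highways with $i<j-2$. For these $f(a_i)\ge f(a_{j-2})\ge\theta_j$, and also $M\ge2\theta_je^m$. Hence $H(t)\ge\theta_jt$ on their intervals, and they contribute $O(m^2\exp(-A_{-m^2}))=o(1/m)$. The lengths outside all intervals contribute $O(e^{md}k^{1-m^4/2})=o(1/m)$. The rest of the proof is unchanged. ∎

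### 4.2. Monotone weights

We return to kNN graphs and turn to the second question.

**Theorem 9 (Lower bound for monotone weights).** *Suppose that non-decreasing functions $h_n$ attain $f$ in the kNN graph.*

1. *The function $f(a)/a^{1/d}$ is non-increasing.*
2. *If $f(\alpha)>f(b)$ for some $\alpha<b$, then $f$ has a finite limit $L\ge0$ at infinity, and there is $c>0$ such that*
$$f(a)\ge L\big(1+c\,a^{-2/(d-1)}\big)\qquad\text{for all }a>\alpha .$$

Part 1 says that no monotone weights penalize high density more strongly than the unweighted graph, whose profile is $a^{1/d}$ (Alamgir and von Luxburg, 2012). Part 2 says that a single decrease constrains the whole tail of $f$. It excludes $1+e^{-a}$, $\max\{1,1/a\}$, and $1+a^{-\beta}$ for every $\beta>2/(d-1)$. Proposition 12 shows that the exponent cannot be improved.

The reason is geometric. If $f$ decreases somewhere, then long edges are uneconomical, and paths at high density must rely on short ones. A path made of short edges cannot be perfectly straight.

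For the proofs we magnify space by $n^{1/d}$. The weight function and the kNN radius at density $a$ become
$$G_n(t)=n^{1/d}h_n(n^{-1/d}t),\qquad R_n(a)=n^{1/d}ra^{-1/d}\to\infty .$$
The *test configuration at $a$* is the uniform density $a$ on a ball, with $x$ at the center and $y$ at a quarter of the radius. There $D_f(x,y)=f(a)\|x-y\|$.

**Lemma 10 (The profile bounds the weights).** *Suppose that non-decreasing $h_n$ attain $f$. For every $\xi\in(0,1)$ there is $T_\xi$ such that, for every $a>0$ and all large $n$,*
$$G_n(t)\ge(1-\xi)f(a)\,t\qquad\text{whenever }T_\xi a^{-1/d}\le t\le R_n(a).$$

*Proof.* Use the magnified test configuration at $a$, in which $x$ and $y$ are at distance $\Lambda=n^{1/d}\|x-y\|$. Take any sequence $t=t(n)$ in the stated range, so that $t=o(\Lambda)$. Fix a small $\delta>0$ and put $N=\lceil\Lambda/(\delta t)\rceil$.

Lay out a planar array of $d$-dimensional cubes of side $\Lambda/N$, indexed by $\mathbb Z^2$, with $(0,0)$ centered at $x$ and $(N,0)$ at $y$. W.h.p. the sample contains a Poisson process of intensity $a/2$ on the ball, which we extend to all of space. Call a cube *closed* if it contains no Poisson point, and *open* otherwise. Cubes are closed independently with probability $q\le\exp(-(\delta T_\xi/2)^d/2)$.

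We walk around the closed cubes, as in Antal and Pisztora (1996). Form clusters of closed sites, counting diagonal neighbors as adjacent. Let $C_i$ be the cluster at $(i,0)$, which is empty if that site is open. The number of connected sets of a given size containing a given site is at most exponential in the size. So for small $q$ we have $E|C_i|=O(q)$, and with probability $1-O(q)$ neither endpoint belongs to or is surrounded by a cluster.

We use the following fact (Kesten, 1986, Lemma 2.23; Timár, 2013). Consider the sites adjacent to a finite cluster that can be reached from infinity by horizontal and vertical steps avoiding it. These sites form a set that is connected by such steps.

Follow the axis from $(0,0)$. On meeting a cluster, follow this open boundary to the site just after the cluster's last site on the segment. We obtain an open path to $(N,0)$ with at most $N+8\sum_{i=0}^N|C_i|$ steps. If $T_\xi$ is large in terms of $\delta$, Markov's inequality shows that with probability at least $3/4$ there is an open path with at most $(1+\delta)N$ steps. Such a path stays well inside the ball.

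Pick a sample point in every $Q$-th cube of the path, where $Q=\lfloor1/\delta-1-\sqrt d\rfloor$, and use the vertices nearest to $x$ and $y$ at the two ends. Consecutive points are at distance at most $(Q+\sqrt d)\delta t\le(1-\delta)t$. They are adjacent by Lemma 3, and by monotonicity each edge has weight at most $G_n(t)$. There are at most $(1+O(\delta))\Lambda/t$ edges. Undoing the magnification, with probability at least $1/2$,
$$D_{sp}(x,y)\le(1+O(\delta))\,\|x-y\|\,G_n(t)/t .$$
The left side converges to $f(a)\|x-y\|$. Since the sequence $t(n)$ was arbitrary, the claim follows by taking $\delta$ small in terms of $\xi$. ∎

**Lemma 11 (The cost of short edges).** *Suppose that $(h_n)$ attains $f$ in the kNN graph. Let $0<L<L'$ and $T,\alpha>0$ satisfy:*

1. *$\liminf_n\inf_{\tau\le t\le T}G_n(t)/t\ge L$ for every $\tau\in(0,T)$;*
2. *$G_n(t)\ge L't$ for $T\le t\le R_n(\alpha)$ and all large $n$.*

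*Then there is $c>0$ with $f(a)\ge L+c\,a^{-2/(d-1)}$ for all $a>\alpha$.*

*Proof.* Put $\xi=ca^{-2/(d-1)}$, with $c$ so small that $\xi<\min\{1,T,(L'-L)/2\}$ for all $a>\alpha$. Use the test configuration at $a$, and let $U$ be the concentric ball of half the radius. W.h.p. all edges at vertices in $U$ have magnified length at most $R_n(\alpha)$. We apply Lemma 4 with $\theta=L+\xi$ and $s=n^{1/d}/\xi$, so that
$$\Phi=a\int_{\|z\|\le R_n(\alpha)}\exp\Big(\frac{\theta z_1-G_n(\|z\|)}{\xi}\Big)dz .$$

On $\|z\|\le\xi$ the integrand is at most $e^{L+1}$. On $\|z\|\ge T$ it is at most $\exp(-(L'-L)\|z\|/(2\xi))$. Each of these regions contributes $O(\xi^d)$ to the integral.

On $\xi\le\|z\|\le T$ we have $G_n(\|z\|)\ge(L-\xi)\|z\|$ for large $n$. Writing $z=(z_1,z_\perp)$, we get
$$\theta z_1-G_n(\|z\|)\le2\xi T-L(\|z\|-z_1)\le2\xi T-\frac{L\|z_\perp\|^2}{2T}.$$
The resulting Gaussian integral is $O(\xi^{(d-1)/2})$.

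All constants depend only on $d,L,L',T$. Hence $\Phi\le Ca\,\xi^{(d-1)/2}=Cc^{(d-1)/2}\le1/2$ for small $c$. Stop a shortest path when it first reaches distance at least $\|x-y\|-\varsigma$ from $x$. This piece lies in $U$, so by Lemma 4 its weight is at least $\theta\|x-y\|-o(1)$ w.h.p. Thus $f(a)\ge\theta$. ∎

**Proof of Theorem 9.** *Part 1.* For $a<b$, contract the test configuration at $a$ by the factor $(a/b)^{1/d}$. This gives the test configuration at $b$. The kNN graph is unchanged and no weight increases, so $f(b)(a/b)^{1/d}\le f(a)$.

*Part 2.* Fix $L'$ with $f(b)<L'<f(\alpha)$. By Lemma 10 at density $\alpha$, the second assumption of Lemma 11 holds for some $T$. Let $L^*=\limsup_{a\to\infty}f(a)\in[0,\infty]$. If $L^*=0$, there is nothing to prove.

Otherwise the first assumption of Lemma 11 holds for every finite positive $L\le L^*$. Indeed, given $\tau$ and $\xi$, choose $a$ with $T_\xi a^{-1/d}\le\tau$ and $f(a)\ge(1-\xi)L$. Lemma 10 then gives $G_n(t)\ge(1-\xi)^2Lt$ on $[\tau,T]$ for large $n$.

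If $L^*>f(b)$, we could choose $L$ with $f(b)<L<\min\{L^*,L'\}$, and Lemma 11 would give the contradiction $f(b)>L$. So $L^*\le f(b)<L'$, and Lemma 11 applies with $L=L^*$. This proves the inequality. It also gives $\liminf_{a\to\infty}f(a)\ge L^*$, so the limit exists. ∎

The lower bound is matched by a convex weight with a single kink.

**Proposition 12 (The exponent is sharp).** *Let $G(t)=\max\{t,2t-1\}$. The increasing weights $h_n(t)=n^{-1/d}G(n^{1/d}t)$ attain a non-increasing profile $\mu$ in the kNN graph, and there are $c,C>0$ with*
$$c\,a^{-2/(d-1)}\le\mu(a)-1\le C\,a^{-2/(d-1)}\qquad(a\ge1).$$

*Proof.* We pass from homogeneous to general densities by local comparison, as Hwang et al. (2016) do for powers.

*Homogeneous processes.* Consider the complete graph with weights $h_n$ on a Poisson process of intensity $na$ on $\mathbb R^d$. Let $W_a(u,v)$ be the shortest path distance between the points nearest to $u$ and $v$. Since $t\le h_n(t)\le2t$, it lies between the Euclidean distance of these two points and twice that distance.

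After magnification, $W_a$ along a line is a stationary, ergodic and integrable subadditive process. Kingman's subadditive ergodic theorem and rotation invariance give $\mu(a)\in[1,2]$ with
$$W_a(u,v)\to\mu(a)\|u-v\|\quad\text{in probability.}$$
The Euclidean bound and a finite net make the convergence uniform on bounded sets.

Adding points shows that $\mu$ is non-increasing. For $\kappa>1$ we have $G(\kappa t)\le(2\kappa-1)G(t)$, so dilation gives $\mu(a\kappa^{-d})\le(2-1/\kappa)\mu(a)$. Hence $\mu$ is continuous.

*General densities.* Fix $\xi>0$ and a compact subset of $\mathcal X$. Cover it by finitely many balls of a small fixed radius $\rho$. For each concentric ball $V$ of radius $4\rho$ we can choose
$$a^-<\min_Vp\le\max_Vp<a^+\qquad\text{with}\qquad\mu(a^-)\le(1+\xi)\mu(a^+).$$
W.h.p. the sample in $V$ lies between Poisson processes of intensities $na^-$ and $na^+$.

A graph path in $V$ from $u$ to $v$ has weight at least $W_{a^+}(u,v)\ge D_\mu(u,v)/(1+\xi)-o(1)$. Lemma 5 gives the lower bound on $D_{sp}$ as $\xi,\rho\to0$.

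For the upper bound, fix $u$ in one of the small balls and $v$ with $\|u-v\|\le\rho$. An optimal path for $W_{a^-}(u,v)$ has Euclidean length at most $2\rho+o(1)$. It therefore stays in $V$ and consists of sample points. Choose $\varsigma\ll t'\ll t''\ll r$. Steps of length at most $t''$ are kNN edges. By (3), a step of length $t>t''$ can be replaced by edges of total weight at most
$$(1+o(1))\frac t{t'}\,h_n(t')\le(1+o(1))\,h_n(t),$$
because $h_n(t)/t$ is non-decreasing. Adjusting the endpoints costs $o(1)$. So $D_{sp}(u,v)\le\mu(a^-)\|u-v\|+o(1)$ w.h.p. Summing along a nearly optimal polygon and letting $\xi\to0$ shows that $\mu$ is attained.

*The size of $\mu-1$.* The lower bound is Lemma 11 with $L=1$, $L'=3/2$, $T=2$ and $\alpha=1/2$.

For the upper bound, take a Poisson process of intensity $a$. In each slab $i/2\le z_1\le i/2+1/4$, select the point closest to the first axis. Its distance $Y_i$ from the axis satisfies $P(Y_i>y)=\exp(-a\eta_{d-1}y^{d-1}/4)$, so $EY_i^2=O(a^{-2/(d-1)})$.

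A step between consecutive selected points advances by some $b\in[1/4,3/4]$ along the axis. Its length is at most $b+2(Y_i+Y_{i+1})^2$, so its $G$-weight is at most $b+4(Y_i+Y_{i+1})^2$. The law of large numbers gives $\mu(a)\le1+O(a^{-2/(d-1)})$. ∎

## 5. Consequences in applications

### 5.1. Choice of the graph

Unweighted kNN graphs favor low density regions, which is usually unwanted. Once weights may be chosen, the same dependence of the radius on the density makes kNN graphs strictly more expressive than $\varepsilon$-graphs. For example, the profile $1+(p-1)^2$ attracts paths to the level set $\{p=1\}$. It is attainable in kNN graphs by Theorem 1, and not in $\varepsilon$-graphs by Theorem 8.

### 5.2. Semi-supervised learning

Here one wants distances to be large across gaps between clusters. A natural additional wish is that the geometry inside clusters be undistorted. This asks for a profile that decreases at low densities and is constant above some threshold. Theorem 9 shows that no monotone function of the edge length achieves this in kNN graphs, however it is tuned with $n$ and $k$. One has to give up monotonicity or use further information, such as a density estimate.

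Theorem 1 shows that the first option suffices in principle. It is not a practical method: the convergence we prove is extremely slow, and the weights require very accurate lengths.

## 6. Conclusions and outlook

For weights that depend only on edge length, the weight assignment problem for positive continuous profiles now has a complete answer. All profiles occur in kNN graphs, and exactly the non-increasing ones occur in $\varepsilon$-graphs. Although a single edge length does not determine the density, the minimization over paths can extract it.

For monotone weights we have necessary conditions with sharp exponents, but not a full characterization. We expect that every profile they attain is the minimum of a non-decreasing and a non-increasing function, and we have not proved this. It also remains open how fast weights that depend only on length can converge to a given profile.
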